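# How Many Batches Does Warped Bayesian Quadrature Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian quadrature (BQ) for model evidence often treats the likelihood as a warped Gaussian process. Warping makes the best evaluation points depend on the data, so batch methods alternate between evaluating and updating. We ask how many alternations are needed to match the best sequential policy. For the square-root warp and any kernel, two batches of $n$ points come within a factor 5 of the Bayes risk of every policy with $n$ evaluations. A single batch needs order $n^2$ points in the worst case. Two batches of $O(n)$ points also suffice for convex polynomial warps, and for the logarithmic warp with bounded prior variance. For general polynomial warps of degree $p$, we determine the whole trade-off. Up to a logarithm of the accuracy, $k$ batches cost $n^\nu$ evaluations, where $\nu$ is the least positive integer with $\nu+\nu^2+\dots+\nu^k\ge p$.

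## 1 Introduction

When a likelihood is expensive and can be evaluated in parallel, the time taken to compute the evidence is governed by the number of batches. Under a fixed Gaussian process (GP) prior on the likelihood, one batch is enough, because the posterior variance of the integral does not depend on the observed values.

Likelihoods are non-negative, however, and practical methods encode this by modelling their square root [2] or logarithm [3, 4]. The best points then depend on the data. BASQ, the method of Adachi et al. [1], combines the square-root warp with repeated selection of large batches. Its convergence theorem concerns one iteration of the unwarped model, so it does not say what the repetition buys.

This paper asks how many batches the warp makes necessary. We compare batch policies with the best sequential policy for the same prior, at every finite budget and without smoothness assumptions. For the model underlying BASQ, the answer is two. This is the first case of a hierarchy, indexed by the degree of the warp, whose exponents we find exactly.

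## 2 Background

**Warped Bayesian quadrature.** Let $g\sim\mathcal{GP}(\mu,K)$ on a space $\mathcal X$, with measurable $\mu,K$ and separable reproducing kernel Hilbert space $\mathcal H$. We wish to estimate
$$Z=\int\phi(g(x))\,\pi(\mathrm dx),$$
where $\pi$ is a probability measure unless stated otherwise. The square-root warp is $\phi(z)=\alpha+z^2/2$ and the logarithmic warp is $\phi=\exp$. For a polynomial $\phi$ of degree $p$, we assume $\int(|\mu(x)|^p+K(x,x)^{p/2})\,\pi(\mathrm dx)<\infty$. Following [1, 2, 6], an evaluation at $x$ is treated as a noiseless observation of $g(x)$.

**Policies and risk.** A policy chooses each batch measurably from the earlier observations and an independent random seed. Its risk is $\mathbb E\operatorname{var}[Z\mid D]$, where $D$ comprises the seed and all observations. Let $R_k(N)$ be the infimum of the risk over policies with at most $k$ batches and $N$ evaluations in total. The sequential benchmark $R_\infty(n)$ places no limit on the number of batches.

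**Wiener chaos.** Write $K_x=K(x,\cdot)$ and $g(x)=\mu(x)+\xi(K_x)$, where $\xi$ is a standard Gaussian (isonormal process) on $\mathcal H$. A square-integrable $Z$ has an orthogonal expansion $Z=\sum_qI_q(f_q)$ with symmetric $f_q\in\mathcal H^{\otimes q}$ and $\mathbb E I_q(f_q)^2=q!\|f_q\|^2$ [17]. We say that $Z$ has *degree at most $p$* if $f_q=0$ for $q>p$. A polynomial warp of degree $p$ gives such a $Z$.

Let $S$ be the span of $K_x$ over the evaluated points, and let $P_S$, $P_S^\perp$ be the projections onto $S$ and $S^\perp$. We use two standard facts.

- **(F1)** Given $D$, the component $P_S\xi$ is known and $P_S^\perp\xi$ is standard Gaussian on $S^\perp$. For adaptive designs, this follows by conditioning on one point at a time.
- **(F2)** Given $D$, expand $Z=\sum_bZ^{[b]}$ in the chaoses of $P_S^\perp\xi$. Then $\operatorname{var}[Z\mid D]=\sum_{b\ge1}\mathbb E[(Z^{[b]})^2\mid D]$. If $Z$ has degree at most $p$, the term $b=p$ equals $p!\|(P_S^\perp)^{\otimes p}f_p\|^2$, which depends only on $S$.

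## 3 Related works

**Bayesian quadrature.** Wagstaff et al. [5] introduced batch selection for warped BQ, and Adachi et al. [1] scaled it up through kernel recombination. Kanagawa and Hennig [6] proved convergence rates for sequential warped BQ; see [7] for a recent survey. These results bound the error of particular methods and do not compare them with the optimal sequential policy. For a nonlinear warp, we know of no earlier bound on the number of batches that is uniform in the kernel and the budget.

**Power of adaptivity.** The closest theorem is due to Wasilkowski and Woźniakowski [8]: adaptivity does not help on average for linear problems under Gaussian measures. For functionals, this is the case $p=1$ of our Theorem 3(a). Our proof of that part is a mean-square analogue of an argument for Boolean decision trees, where querying a certificate lowers the degree (Nisan and Smolensky, see [11]; also [12]). Round hierarchies are known in property testing [13]. Our lower bound borrows the ideas of pointer chasing [14] and secret sharing [15]. Our tensor lemma is similar in spirit to the comparison of analytic and partition rank [16], though it uses no result from that theory.

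**Batches from simulation.** Building a batch by simulating a sequential policy is an established idea in Bayesian optimisation, notably in simulation matching [9] and the randomised kriging believer [10]. We use the same device. Our contribution is the analysis.

## 4 Proposed method: rehearsal

### 4.1 General idea

Fix a policy $A$ with $n$ evaluations. A *rehearsal* runs $A$, from its initial state, on a path simulated from the current posterior, and records the points chosen. It uses no evaluation of the true likelihood.

**Lowering the degree by one.** A rehearsal has the same distribution as the design that $A$ would choose on the true function. By (F2), it therefore controls the top chaos of $Z$ exactly as well as $A$ does. Once the rehearsed points are evaluated, the remaining problem is close to one of lower degree.

**Dividing the degree.** A larger batch does much more. Informally, a polynomial of degree $p$ that can be estimated with $n$ evaluations behaves like a tree with $p$ nodes, each passing a vector of length $O(n)$ to its parent. A node with fewer than $\nu$ children can be read without adaptivity using about $n^\nu$ evaluations. Fewer than $p/\nu$ nodes are left, so the degree is divided by $\nu$. Appendix B makes this precise.

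### 4.2 Algorithm

> **Algorithm 1:** Batch BQ by rehearsal
>
> **Input:** prior $\mathcal{GP}(\mu,K)$, policy $A$, number of batches $k$
>
> 1. Set $D=\emptyset$.
> 2. Repeat $k$ times:
>    - draw $\tilde g$ from the posterior given $D$;
>    - run $A$ on $\tilde g$ to obtain $n$ points;
>    - evaluate $g$ at these points in parallel and add the results to $D$.
> 3. Return $\mathbb E[Z\mid D]$ and $\operatorname{var}[Z\mid D]$.

Only $n$ values of $\tilde g$ are needed per batch, and they can be drawn as $A$ requests them. Our other upper bounds use batches that are unions of several rehearsals.

## 5 Batch complexity analysis

Throughout, $c$ and $C$ denote positive constants that depend only on the degree $p$ and may change from line to line. All proofs are in the appendices. We begin with the model of [1, 2].

**Theorem 1 (square-root warp).** *Let $\phi(z)=\alpha+z^2/2$ and $n\ge1$.*

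*(a) For every prior and every $\pi$, Algorithm 1 gives $R_2(2n)\le5R_\infty(n)$.*

*(b) For every prior and every $\pi$, $R_1(2n^2+n)\le17R_\infty(n)$.*

*(c) For every $M>0$, there are a prior and a probability measure $\pi$ with $R_1(cn^2)>M R_\infty(4n)$.*

So the second batch can save a factor of order $n$ in evaluations, while all further batches improve only constants. Two batches remain sufficient for other convex warps.

**Theorem 2 (convex warps).** *If $\phi$ is a convex polynomial of degree $p\ge2$, then*
$$R_2((4p-5)n)\le CR_\infty(n).$$
*If $\phi=\exp$, $\int e^{\mu}\,\mathrm d\pi<\infty$ and $K_{\max}:=\sup_xK(x,x)<\infty$, then*
$$R_2(3n)\le5e^{4K_{\max}}R_\infty(n).$$

Without convexity, a hierarchy appears. Define
$$\nu(p,k)=\min\{\nu\in\{1,2,\dots\}:\ \nu+\nu^2+\dots+\nu^k\ge p\}.$$

**Theorem 3 (batches against evaluations).** *Let $p,k,n\ge1$, $\nu=\nu(p,k)$ and $0<\varepsilon\le1/2$.*

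*(a) For every $Z$ of degree at most $p$, Algorithm 1 gives $R_p(pn)\le(2^p-1)^2R_\infty(n)$.*

*(b) For every $Z$ of degree at most $p$,*
$$R_k\big(Cn^\nu\log(1/\varepsilon)\big)\le CR_\infty(n)+\varepsilon\operatorname{var}Z.$$

*(c) Let $k<p$ and let $\phi$ be any polynomial of degree $p$. There are a centred GP on a finite set and a measure $\pi$ such that $\operatorname{var}Z>0$ and*
$$R_\infty(2pn)\le\varepsilon\operatorname{var}Z,\qquad R_k(cn^\nu)\ge c\operatorname{var}Z.$$
*Here $\pi$ is a probability measure if $p$ is odd, and a signed measure if $p$ is even.*

For small fixed $\varepsilon$, parts (b) and (c) match up to constants. Signed measures arise when the likelihood is integrated against a signed test function. By Theorem 2, they cannot in general be avoided in (c).

The trade-off is very uneven. With $o(n^2)$ evaluations, all $p$ batches can be necessary. With $O(n^2\log(1/\varepsilon))$ evaluations, $\lceil\log_2(p+2)\rceil-1$ batches suffice. For $p=7$, the costs are as follows.

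| Batches | 1 | 2 | 3 to 6 | 7 |
|---|---|---|---|---|
| Evaluations | $n^7$ | $n^3$ | $n^2$ | $n$ |

## 6 Discussion

For square-root warped BQ, one update of the design captures the benefit of adaptivity up to constants. For general polynomial warps, the worst-case price of using $k$ batches is the exponent $\nu(p,k)$.

The guarantees concern Bayes risk under a fixed prior with observed latent values. They do not cover an unknown sign of $g$, misspecification or uncertain hyperparameters, any of which may justify more batches in practice. The kernels in the lower bounds are built for the purpose, and we make no claim that standard kernels are as hard. We have not tracked the constant in Theorem 3(b). We also do not know whether its dependence on $\varepsilon$ can always be removed, as it can for $k\ge p$ and for $p=2$.

## A Bounds from a few rehearsals

In Appendices A and B, $A$ is any policy with at most $n$ evaluations, and $R$ is its risk. The theorems follow by taking the infimum over $A$.

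### A.1 Truncating the chaos expansion

Suppose the first batch is chosen independently of $g$ and gives data $D_1$. For $j\ge1$, use the expansion in (F2) to write
$$Z=Z'+Z'',\qquad Z'=\sum_{b<j}Z^{[b]},\qquad\Delta=\mathbb E(Z'')^2.$$

**Lemma 1.** *Let $R'$ be the risk of $A$, started afresh, for the target $Z'$ under the posterior given $D_1$. Then*
$$\mathbb ER'\le(\sqrt R+\sqrt\Delta)^2,\qquad\mathbb E\operatorname{var}[Z'\mid D_1]\le\operatorname{var}Z.$$
*If $j=2$, a second batch consisting of one rehearsal gives risk at most $(\sqrt R+\sqrt\Delta)^2+\Delta$ for $Z$.*

*Proof.* For the first bound, use the estimate of $Z$ made by $A$ as an estimate of $Z'$. The second follows from orthogonality of the chaoses.

If $j=2$, then $Z'$ has degree at most one, so by (F2) a rehearsal has risk $R'$ for $Z'$. Given $D_1$, the second design is independent of $g$. Conditioning on a fixed design maps each chaos into itself, so the errors for $Z'$ and $Z''$ are orthogonal. The latter has mean square at most $\Delta$. ∎

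### A.2 Proof of Theorems 3(a) and 1(a)

Take one rehearsal as the first batch, and let $j=p$. Its span has the same law as the span chosen by $A$, so (F2) gives $\Delta\le R$. Hence $\mathbb ER'\le4R$. For $p=2$, Lemma 1 gives risk at most $5R$.

For general $p$ we use induction, the case $p=0$ being trivial. Apply the induction hypothesis to $Z'$ under the posterior. After $p-1$ more batches, the root mean square error for $Z$ is at most
$$(2^{p-1}-1)\cdot2\sqrt R+\sqrt R=(2^p-1)\sqrt R.\qquad∎$$

### A.3 Proof of Theorem 1(b)

Fix the span $U$ of the first rehearsal, and let $d=\dim U\le n$. Identify $P_U\xi$ with a standard Gaussian $u\in\mathbb R^d$. Then $Z^{[1]}=\xi(h+Lu)$ for some $h\in U^\perp$ and linear $L:\mathbb R^d\to U^\perp$. Let $S(u)$ be the span of a rehearsal under the posterior given $u$, and put
$$r(U)=\mathbb E\|P^\perp_{U+S(u)}(h+Lu)\|^2.$$
Section A.2 shows that $r(U)$ has mean at most $4R$ over $U$.

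Suppose $d\ge1$. Draw a uniformly random orthonormal basis $(o_i)$ of $\mathbb R^d$ and an independent radius $\chi$ with $\chi^2\sim\chi^2_d$. Each of the $2d$ vectors $\pm\chi o_i$ is standard Gaussian. Simulate a rehearsal for each, and let $W$ be the span of these rehearsals and $U$. This design has at most $2n^2+n$ points and needs no data. Averaging over the $2d$ vectors gives
$$\mathbb E\Big[\|P_W^\perp h\|^2+\frac{\chi^2}d\|P_W^\perp L\|_{\rm HS}^2\Big]\le r(U).$$
Also,
$$\mathbb E\min(1,\chi^2/d)=1-\tfrac12\mathbb E|\chi^2/d-1|\ge1-(2d)^{-1/2}>\tfrac14.$$
So some realisation of $W$ satisfies $\|P_W^\perp h\|^2+\|P_W^\perp L\|_{\rm HS}^2\le4r(U)$. If $d=0$, one further rehearsal suffices for this.

The left side is the risk of $W$ for $Z^{[1]}$. By the orthogonality used in Lemma 1, its risk for $Z$ is at most $4r(U)+2\|(P_U^\perp)^{\otimes2}f_2\|^2$. The mean of this quantity over $U$ is at most $17R$, so some $U$ achieves the bound. ∎

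### A.4 Proof of Theorem 2

For a function $w\ge0$ and a subspace $S$, define
$$N_S(w)=\Big\|\int w(x)(P_S^\perp K_x)^{\otimes2}\,\pi(\mathrm dx)\Big\|.$$
This is subadditive in $w$ and decreases as $S$ grows. It is also monotone in $w$, because
$$N_S(w)^2=\iint w(x)w(y)\langle P_S^\perp K_x,K_y\rangle^2\,\pi(\mathrm dx)\pi(\mathrm dy).\tag{1}$$
Points with $K(x,x)=0$ do not contribute, and we discard them.

The second Malliavin derivative of $Z$ is $\int\phi''(g(x))K_x^{\otimes2}\,\pi(\mathrm dx)$. The mean of a second derivative is twice the second chaos kernel, and its mean square norm weights the $b$-th chaos by $b(b-1)$ [17]. Apply the first fact under the final posterior of $A$. With $w_D(x)=\mathbb E[\phi''(g(x))\mid D]$, it gives
$$\mathbb EN_S(w_D)^2\le2R.$$

Let $U$ be the span of $m$ independent rehearsals, and let $w$ be the average of their simulated weights $w_D$. Then $\mathbb EN_U(w)^2\le2R$. Let $(U',w')$ be an independent copy. The first batch consists of all $2m$ rehearsals.

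Put $w_0=\phi''(g)$ for the true $g$, and take $j=2$. The second fact gives $\Delta\le\frac12\mathbb EN_{U+U'}(w_0)^2$. Since $w_0\le\frac12(w_0w/w'+w_0w'/w)$, symmetry yields
$$\mathbb EN_{U+U'}(w_0)^2\le\mathbb EN_U(w\,w_0/w')^2\le2\kappa R,\qquad\kappa:=\sup_x\mathbb E[w_0(x)^2]\,\mathbb E[w(x)^{-2}].$$
The last step uses (1), Cauchy–Schwarz, and the independence of $(U,w)$, $w'$ and $w_0$. As $\mathbb Ew=\mathbb Ew_0$, we have $\kappa\ge1$. Lemma 1 now gives risk at most $5\kappa R$ with $(2m+1)n$ points.

To bound $\kappa$, Jensen's inequality lets us replace $w(x)$ by an average of $m$ independent copies of $w_0(x)$. For $\phi=\exp$ and $m=1$, this gives $\kappa\le e^{4K_{\max}}$. For $p=2$ and $m=1$, we have $\kappa=1$.

For $p>2$, we use the Carbery–Wright inequality [18]: a Gaussian polynomial $\omega$ of degree $s$ with $\mathbb E\omega^2=1$ satisfies $\mathbb P(|\omega|\le t)\le C_s t^{1/s}$. The normalised $w_0(x)$ is such a polynomial with $s=p-2$, and it is non-negative. An average of $m$ copies is therefore at most $t$ with probability at most $Ct^{m/(p-2)}$. For $m=2p-3$ the exponent exceeds 2, so $\kappa\le C$. ∎

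## B Proof of Theorem 3(b)

### B.1 A tensor lemma

For $T\in H_1\otimes\dots\otimes H_q$ and $I\subset[q]$, write $T(\xi_I)$ for the contraction of $T$ with $\xi_i$ in each slot $i\in I$. An operator on some of the slots acts as the identity on the others.

**Lemma 2.** *Let $\xi_1,\dots,\xi_q$ be independent standard Gaussians on separable Hilbert spaces $H_1,\dots,H_q$. Let $P_i$ be random orthogonal projections on $H_i$ of rank at most $r$, where $r\ge1$. They may depend on all the $\xi_i$. Suppose that*
$$\mathbb E\Big\|\prod_{i\notin I}(1-P_i)\,T(\xi_I)\Big\|^2\le\rho^2\qquad\text{for every }I\subsetneq[q].\tag{2}$$
*If $J\subset[q]$ and the integer $\nu$ satisfy $\nu|J|\ge q$, then*
$$\|T\|^2\le C\Big(\rho^2+r^{\nu-1}\sum_{t\in J}\mathbb E\|P_tT\|^2\Big),$$
*where $C$ depends only on $q$.*

*Proof.* Normalise $\|T\|=1$. We may assume that $\rho$ is below a small constant, since otherwise there is nothing to prove. We process the slots one at a time, maintaining:

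- a set $I$ of processed slots;
- independent standard Gaussian vectors $\gamma_1,\dots,\gamma_m$ in spaces $V_l$ of dimension at most $Cr$, which are functions of $\xi_I$ and independent auxiliary randomness;
- a deterministic tensor $T'\in V_1\otimes\dots\otimes V_m\otimes\bigotimes_{i\notin I}H_i$ with
$$\mathbb E[T(\xi_I)\mid\gamma]=T'(\gamma),\qquad\|T'\|\ge c.\tag{3}$$

Initially $I=\emptyset$, $m=0$ and $T'=T$. The constants may deteriorate at each of the $q$ stages. By (3) and Jensen's inequality, $\|T'\|\le1$, and $\|PT'\|\le\|PT\|$ for any fixed projection $P$ on an unprocessed slot. Steps 1–4 describe one stage.

**Step 1: choosing a slot.** Expanding $1-\prod_{i\notin I}(1-P_i)$ as a telescoping sum and using (2) gives
$$\|T'\|^2=\mathbb E\langle T'(\gamma),T(\xi_I)\rangle\le\rho+\sum_{t\notin I}\big(\mathbb E\|P_tT'(\gamma)\|^2\big)^{1/2}.$$
So some $t\notin I$ has $\mathbb E\|P_tT'(\gamma)\|^2\ge c$. For $B\subset[m]$, set
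$$\gamma_B=\bigotimes_{l\in B}\gamma_l,\qquad\Theta_B=\bigotimes_{l\in B}(\gamma_l\gamma_l^\top-1),\qquad Y_B=\mathbb E[\Theta_B\otimes P_t].$$
Then $\mathbb E\|P_tT'(\gamma)\|^2=\sum_B\langle T',Y_BT'\rangle$. Fix $B$ such that $Y:=Y_B$ satisfies
$$\langle T',YT'\rangle\ge2\delta,\tag{4}$$
where $\delta>0$ depends only on $q$.

**Step 2: the mass captured in slot $t$.** Expanding $\Theta_B$ in (4) gives a set $B'\subset B$ with $\mathbb E\|P_tT'(\gamma_{B'})\|^2\ge c$. Pointwise,
$$\|P_tT'(\gamma_{B'})\|^2\le\|P_tT'\|\,\|\gamma_{B'}\|\,\|T'(\gamma_{B'})\|.$$
Apply Cauchy–Schwarz and the identity $\mathbb E[\|\gamma_l\|^2\gamma_l\gamma_l^\top]=(\dim V_l+2)\,1$. We obtain
$$\mathbb E\|P_tT\|^2\ge\mathbb E\|P_tT'\|^2\ge c\,r^{-|B|}.\tag{5}$$

**Step 3: bounds on $Y$.** For any matrix $X$, we have $\mathbb E\langle X,\gamma_l\gamma_l^\top-1\rangle^2\le2\|X\|_{\rm HS}^2$. By independence, the entries of $\Theta_{B'}$ thus have Gram matrix at most $2^{|B'|}$ in $L^2$, for each $B'\subset B$. Hence, for Hilbert-space-valued random $W$ and deterministic $w_{\alpha\beta}$,
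$$\sum_{\alpha,\beta}\big\|\mathbb E[(\Theta_{B'})_{\alpha\beta}W]\big\|^2\le C\,\mathbb E\|W\|^2,\qquad\mathbb E\Big\|\sum_{\alpha,\beta}(\Theta_{B'})_{\alpha\beta}w_{\alpha\beta}\Big\|^2\le C\sum_{\alpha,\beta}\|w_{\alpha\beta}\|^2.\tag{6}$$
The first inequality, with $B'=B$ and $W=P_t$, gives $\|Y\|_{\rm HS}^2\le Cr$.

For general $B'\subset B$, write $Y=\mathbb E[\Theta_{B'}\otimes X]$, where
$$X=\mathbb E[\Theta_{B\setminus B'}\otimes P_t\mid(\gamma_l)_{l\in B'}].$$
Since $0\preceq P_t\preceq1$, expanding $\Theta_{B\setminus B'}$ expresses $X$ as a signed sum of at most $2^q$ operators between $0$ and $1$. Thus $\|X\|\le C$. Let $(e_\alpha)$ be the product basis of $\bigotimes_{l\in B'}V_l$. The first inequality in (6), with $W=Xw$, gives
$$\sum_\alpha\|Y(e_\alpha\otimes w)\|^2\le C\|w\|^2.$$
In particular $\|Y\|\le C$. For $v=\sum_\beta e_\beta\otimes v_\beta$, the second inequality in (6) now gives
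$$\mathbb E\|Y\Theta_{B'}v\|^2\le C\sum_{\alpha,\beta}\|Y(e_\alpha\otimes v_\beta)\|^2\le C\|v\|^2.$$
Put $\Gamma=\gamma_B\gamma_B^\top=\sum_{B'\subset B}\Theta_{B'}$. Summing over $B'$ gives $\mathbb E\|Y\Gamma v\|^2\le C\|v\|^2$.

Let $V$ be the span of the eigenvectors of the self-adjoint operator $Y$ with eigenvalue at least $\delta$, and let $Q$ project onto $V$. The bounds above and (4) imply
$$\dim V\le Cr,\qquad\|QT'\|\ge c_1,\qquad\mathbb E\|Q\Gamma v\|^2\le C_1^2\|v\|^2,\tag{7}$$
where $c_1,C_1>0$ depend only on $q$.

**Step 4: merging.** We replace $(\gamma_l)_{l\in B}$ and $\xi_t$ by one Gaussian vector in $V$. Define $L:H_t\to V$ by $Lh=Q(\gamma_B\otimes h)$, and let $G=LL^*=Q\Gamma|_V$. By (7), $\mathbb EG^2\preceq C_1^2$.

Set $\theta=c_1/(2C_1)$ and $O=\theta\,\mathbf 1\{G\le\theta^{-2}\}L$, where the indicator denotes a spectral projection. Then $OO^*\preceq1$. With a fresh standard Gaussian $\eta$ in $V$, define
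$$\gamma_*=O\xi_t+(1-OO^*)^{1/2}\eta.$$
Given $(\xi_I,\gamma)$, this vector is standard Gaussian, so it is independent of $(\xi_I,\gamma)$. Moreover, $\mathbb E[\xi_t\mid\xi_I,\gamma,\gamma_*]=O^*\gamma_*$. By (3) and the tower property,
$$\mathbb E[T(\xi_{I\cup\{t\}})\mid\gamma,\gamma_*]=T'(\gamma,O^*\gamma_*).$$
Now integrate out $(\gamma_l)_{l\in B}$. The identity in (3) holds for the set $I\cup\{t\}$, the vectors $(\gamma_l)_{l\notin B}$ and $\gamma_*$, and the tensor $M^*T'$, where
$$Mv=\mathbb E[\gamma_B\otimes O^*v],\qquad v\in V.$$

It remains to bound $\|M^*T'\|$ from below. For $v\in V$, we have $\mathbb E[\gamma_B\otimes L^*v]=\mathbb E\Gamma v=v$. The entries of $\gamma_B$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\theta^{-1}Mv-v\|^2\le\mathbb E\langle v,G\,\mathbf 1\{G>\theta^{-2}\}v\rangle\le\theta^2C_1^2\|v\|^2.$$
Therefore $\|M^*T'\|\ge\theta(\|QT'\|-\theta C_1)\ge\theta c_1/2$. This completes the stage.

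**Step 5: counting.** Each stage changes $m$ to $m+1-|B|$. We start at $m=0$ and finish, after $q$ stages, with $m\ge1$. The sizes $|B|$ therefore sum to at most $q-1<\nu|J|$. Some slot $t\in J$ must have been processed with $|B|\le\nu-1$, and (5) proves the lemma. ∎

### B.2 One batch divides the degree

**Lemma 3.** *Let $Z$ have degree at most $p$, let $1\le\nu\le p$, and put $j=\lceil p/\nu\rceil$. There is a random first batch of at most $Cn^\nu\log(1/\varepsilon)$ points for which $\Delta\le CR+\varepsilon\operatorname{var}Z$.*

*Proof.* We grow the batch by simulation alone. Let $U$ be its current span, and define
$$\Phi(U)=\sum_{q=j}^p\big\|(1^{\otimes(q-j)}\otimes(P_U^\perp)^{\otimes j})f_q\big\|^2,\qquad T_{ab}=(P_U^{\otimes a}\otimes(P_U^\perp)^{\otimes b})f_{a+b}.$$
Let $Z_{ab}$ be the component of $Z$ of chaos order $a$ in $P_U\xi$ and $b$ in $P_U^\perp\xi$. Then $\mathbb EZ_{ab}^2=(a+b)!\binom{a+b}a\|T_{ab}\|^2$. Below, sums over $(a,b)$ run over $a\ge0$, $b\ge j$ and $a+b\le p$. By symmetry of the $f_q$, the three quantities $\Phi(U)$, $\sum\|T_{ab}\|^2$ and $\mathbb E[(Z'')^2\mid U]$ agree up to constant factors.

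**Coupled rehearsals.** Fix such a pair $(a,b)$ and let $q=a+b$. Set $H_0=\dots=H_a=U$ and $H_{a+1}=\dots=H_q=U^\perp$, with independent standard Gaussians $\xi_i$ on $H_i$. For each $\sigma\in\{\pm1\}^q$,
$$\xi^\sigma=\frac{\xi_0+\sum_{i=1}^a\sigma_i\xi_i}{\sqrt{a+1}}+\frac{\sum_{i>a}\sigma_i\xi_i}{\sqrt b}$$
is standard Gaussian on $\mathcal H$. Run $A$ on each of the $2^q$ corresponding paths, with independent seeds. Let $S_{ab}$ be the span of all points chosen, and let $P_i$ project $H_i$ onto $P_{H_i}S_{ab}$. Its rank is at most $2^qn$.

The average $F=2^{-q}\sum_\sigma\sigma_1\cdots\sigma_qZ(\xi^\sigma)$ is the orthogonal projection of $Z(\xi^{(1,\dots,1)})$ onto the functions odd in each of $\xi_1,\dots,\xi_q$. This projection annihilates $Z_{a'b'}$ unless $a'\ge a$ and $b'\ge b$. It maps $Z_{ab}$ to
$$q!\,(a+1)^{-a/2}b^{-b/2}\,T_{ab}(\xi_{[q]}).$$
The rest of $F$ has mean square at most $Ch_{ab}$, where $h_{ab}$ is the sum of $\|T_{a'b'}\|^2$ over $(a',b')\ne(a,b)$ with $a'\ge a$ and $b'\ge b$.

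**Checking (2).** Let $\tilde D$ contain the seeds and all values $\xi_i(P_{H_i}K_x)$, $0\le i\le q$, at the chosen points. These data determine all $2^q$ runs, so they estimate $F$ with mean square error at most $R$. Hence
$$\mathbb E\operatorname{var}[T_{ab}(\xi_{[q]})\mid\tilde D]\le C(R+h_{ab}).$$
Apply (F1) on $\bigoplus_iH_i$. Given $\tilde D$, the vectors $m_i=P_i\xi_i$ are known, and the residuals $(1-P_i)\xi_i$ are independent standard Gaussians on the ranges of $1-P_i$. For $E\subset[q]$, put
$$e_E=\Big\|\prod_{i\in E}(1-P_i)\,T_{ab}(m_{E^c})\Big\|^2.$$
The conditional variance above equals $\sum_{E\ne\emptyset}e_E$. The conditional mean of the squared norm in (2) equals $\sum_{E\supset I^c}e_E$. So (2) holds with $\rho^2=C(R+h_{ab})$.

**Contraction.** Apply Lemma 2 with $J=\{a+1,\dots,q\}$, for which $\nu|J|\ge\nu j\ge q$. By symmetry in these slots,
$$\|T_{ab}\|^2\le C\big(R+h_{ab}+n^{\nu-1}\mathbb E\|P_qT_{ab}\|^2\big).$$
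Add the rehearsals for all pairs $(a,b)$ to the batch. This costs at most $Cn$ points and gives a new span $U^+$. Let $Q=P_{U^+}-P_U$ act on the last slot, so that $P_q\preceq Q$. Downward induction on $a+b$ eliminates $h_{ab}$ and yields
$$\Phi(U)\le C\Big(R+n^{\nu-1}\,\mathbb E\sum_{a,b}\|QT_{ab}\|^2\Big).$$
The operators $(P_U^\perp)^{\otimes(j-1)}\otimes Q$ and $(P_{U^+}^\perp)^{\otimes j}$ are mutually orthogonal subprojections of $(P_U^\perp)^{\otimes j}$. Thus $\sum\|QT_{ab}\|^2\le\Phi(U)-\Phi(U^+)$, and so
$$\mathbb E\Phi(U^+)-CR\le(1-cn^{1-\nu})(\Phi(U)-CR).$$
Start from $U=\{0\}$, where $\Phi\le\operatorname{var}Z$, and repeat $Cn^{\nu-1}\log(1/\varepsilon)$ times. ∎

### B.3 Conclusion

We may assume $k\le p$, and we have $\nu\le p$. If the degree is at most $\nu+\dots+\nu^k$, Lemma 3 leaves a target $Z'$ of degree
$$\lceil p/\nu\rceil-1\le\nu+\dots+\nu^{k-1}.$$
By Lemmas 1 and 3, both $\Delta$ and $\mathbb ER'$ are at most $C(R+\varepsilon\operatorname{var}Z)$, and $\mathbb E\operatorname{var}[Z'\mid D_1]\le\operatorname{var}Z$.

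Repeat the construction for $Z'$ under the posterior. After at most $k$ batches, the remaining target has degree zero and is known. It differs from $Z$ by at most $k$ discarded terms, each of mean square at most $C(R+\varepsilon\operatorname{var}Z)$. Rescaling $\varepsilon$ by a constant proves Theorem 3(b). ∎

## C Lower bounds

### C.1 A tree of matrix–vector products

Let $k<p$ and $d=\nu(p,k)-1\ge1$. By minimality of $\nu$, the complete $d$-ary tree of height $k$ has $p_0=1+d+\dots+d^k\le p$ nodes.

Give each node $v$ an independent standard Gaussian matrix $B_v$, of size $n\times1$ at a leaf and $n\times n^d$ otherwise. Set $x_v=1$ at a leaf, and define recursively
$$y_v=B_vx_v,\qquad x_w=n^{-d/2}\bigotimes_{v\text{ child of }w}y_v.$$
With further independent standard Gaussians $\zeta_1,\dots,\zeta_{p-p_0}$, put
$$F=\zeta_1\cdots\zeta_{p-p_0}\,(y_{\rm root})_1.$$
This is a homogeneous polynomial of degree $p$, with mean 0 and variance 1. Each $\|y_v\|^2/n$, and each $\|x_v\|^2$, is distributed as a product of at most $p$ independent $\chi_n^2/n$ variables. Their moments are thus bounded uniformly in $n$.

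In the *ideal model*, the $\zeta_i$ are known and a query $(v,u)$ returns $B_vu$.

**Lemma 4.** *Suppose a $k$-batch policy in the ideal model makes at most $cn^d$ queries at each internal node. Then every resulting estimate $\hat F$ satisfies $\mathbb P(|F-\hat F|\ge c)\ge c$.*

*Proof.* Fix the seed and the $\zeta_i$. Let $\beta n^d$ bound the number of queries per internal node, and let $D_h$ be the data after $h$ batches.

For a node $v$ at height $h$, let $\Pi_v$ project onto the directions queried at $v$ in the first $h$ batches. It is zero at a leaf, and otherwise is determined by $D_{h-1}$. Define
$$\delta_v=\mathbb E\|\Pi_vx_v\|^2,\qquad z_v=B_v(1-\Pi_v)x_v.$$
By (F1), the matrices remain independent given $D_h$. Given $D_h$ and $x_v$, the vector $y_v-z_v$ is known and $z_v\sim\mathcal N(0,\|(1-\Pi_v)x_v\|^2I_n)$. Hence $\|z_v\|^2/n$ has bounded moments, and
$$\mathbb E\|y_v-z_v\|^2=\mathbb E\|y_v\|^2-\mathbb E\|z_v\|^2=n\delta_v.$$

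Let $w$ have height $h+1$, and put $x'=n^{-d/2}\bigotimes_vz_v$, the product being over its children. Given $D_h$, these $z_v$ are independent, and their second-moment matrices are multiples of the identity. The second-moment matrix of $x'$ is then also a multiple of the identity. Since $\Pi_w$ is determined by $D_h$, we get $\mathbb E\|\Pi_wx'\|^2\le C\beta$.

Replace $y_v$ by $z_v$ one child at a time. The moment bounds and the inequality $\mathbb E[X^2W]\le(\mathbb EX^2)^{1/2}(\mathbb EX^2W^2)^{1/2}$ give $\mathbb E\|x_w-x'\|^2\le C\sum_v\sqrt{\delta_v}$. Therefore
$$\delta_w\le C\Big(\beta+\sum_{v\text{ child of }w}\sqrt{\delta_v}\Big).$$
Since $\delta_v=0$ at the leaves, a small constant $\beta$ ensures $\delta_{\rm root}\le1/2$.

The variable $s=\|(1-\Pi_{\rm root})x_{\rm root}\|^2$ then has mean at least $1/2$ and bounded second moment. By the Paley–Zygmund inequality, $\mathbb P(s\ge1/4)\ge c$. Given $D_k$ and $x_{\rm root}$, the variable $F$ is Gaussian with variance $s\prod_i\zeta_i^2$. Averaging over the seed and the $\zeta_i$ proves the claim. ∎

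### C.2 Proof of Theorem 3(c)

We realise the ideal model by point evaluations of a GP.

**Locks.** A *lock* with threshold $L$ for a secret $s\in\mathbb R^m$ consists of the *shares*
$$w_i=\tau\sum_{l=0}^{L-1}\eta_l\,i^l+\sum_{l=1}^ms_l\,i^{L+l-1},\qquad i=1,\dots,L+m,$$
where the $\eta_l$ are fresh standard Gaussians and $\tau$ is large. Invertibility of Vandermonde matrices gives three properties.

- All the shares together determine $s$ linearly.
- Any $L$ shares, together with $s$, determine the others.
- Given $s$, any $L$ shares are Gaussian. Their mean is independent of $\tau$, and their covariance is $\tau^2$ times a fixed nonsingular matrix.

**The prior.** The values $g(x)$ are the following finitely many centred, jointly Gaussian variables.

1. The $\zeta_i$.
2. For each node $v$ and each $u$ in a finite net of the unit sphere in the domain of $B_v$, the $2n$ shares of a lock for $B_vu$ with threshold $n$.
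3. Linear forms obtained as follows. Give each matrix entry and each $\zeta_i$ a lock with threshold $pn^\nu$. Then $F$ is a linear combination of products of $p$ of these shares. The identity
$$w_1\cdots w_p=\frac1{2^pp!}\sum_{\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\Big(\sum_i\sigma_iw_i\Big)^p$$
gives $F=\sum_x\beta_xg(x)^p$, where each new value $g(x)$ involves at most $p$ shares.

Give $\pi$ the weights $\beta_x$ on points of type 3, so that $\int g^p\,\mathrm d\pi=F$. If $p$ is odd, we can multiply these $g(x)$ by real constants to make $\pi$ a uniform probability measure.

**A sequential policy.** Read the $\zeta_i$ and work upwards from the leaves. At node $v$, read all shares for the net point $u$ nearest to the direction of the current estimate $\hat x_v$, and set $\hat y_v=\|\hat x_v\|B_vu$. This takes at most $2pn$ evaluations. By dominated convergence, the mean square error for $F$ tends to zero with the mesh of the nets. It does not depend on $\tau$. Fix the nets so that it is below $\varepsilon/2$.

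**Batch policies.** Consider a $k$-batch policy with $N\le cn^\nu$ evaluations, where $c\le1$. Treat each evaluation of type 3 as a request for all its shares. We simulate this policy in the ideal model.

Answer the first $L$ distinct requests to any lock as if its secret were zero. Only locks of type 2 can receive more requests than their threshold. When one does, query $B_vu$ in the same batch, and return the shares determined by this secret and the earlier answers. The simulation uses $k$ batches and at most $N/n\le cn^d$ queries.

Condition on the matrices, the $\zeta_i$ and the previous answers. A new answer within the threshold is Gaussian in both experiments. The variances agree and are proportional to $\tau^2$, while the means differ by a linear function of the secret that does not depend on $\tau$. Answers beyond the threshold follow the same deterministic rule in both experiments.

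There are finitely many locks and shares. By the chain rule, the relative entropy between the joint laws of secrets and transcript in the two experiments tends to zero as $\tau\to\infty$, uniformly over policies. For large $\tau$, Pinsker's inequality and Lemma 4 show that every such policy has risk at least $c$ for $F$.

**General warps.** Let $\phi$ have leading coefficient $\phi_p$, and replace $g$ by $\lambda g$. The available information is unchanged, and $Z/(\phi_p\lambda^p)\to F$ in $L^2$ as $\lambda\to\infty$. The standard deviation and the square root of each policy's risk are 1-Lipschitz functions of the target in $L^2$. Both claimed bounds therefore hold for large $\lambda$. ∎

### C.3 Proof of Theorem 1(c)

Use the construction above with $p=2$ and $k=1$, so that $\nu=2$. Let $a\in\mathbb R^n$ be the vector at the single leaf. Substitute shares only for the entries of the root matrix, to obtain $F=\sum_l\beta_la_{i(l)}w_l$.

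Replace the values of type 3 by $a_{i(l)}+t\beta_lw_l$, with $t>0$, and let $\pi$ be uniform on these points. Then $Z$ is a nonconstant affine function of
$$\frac1{2t}\sum_la_{i(l)}^2+F+\frac t2\sum_l\beta_l^2w_l^2.$$
The sequential policy learns $a$ exactly. Lemma 4 does not restrict queries at the leaf, so the lower bound for $F$ holds uniformly in $t$, even if $a$ is revealed together with the batch.

In both cases the first term is known, and the last term tends to zero in $L^2$ as $t\to0$. For small $t$, the displayed target thus has $R_1(cn^2)\ge c$ and $R_\infty(4n)\le\varepsilon$. Choosing $\varepsilon<c/M$ completes the proof. ∎
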